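\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}

\title{Two exact criteria for the ergodic convergence of inertial penalty schemes without qualification conditions}
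\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The inertial penalty scheme of Bo\c t and Csetnek solves inclusions $0\in Ax+Dx+N_M(x)$, where $M$ is the zero set of a monotone Lipschitz operator. Its ergodic convergence proof needs the maximal monotonicity of $A+N_M$ and, in the primal-dual version, a Lagrange multiplier. We keep all their conditions on the parameters and study how far these two hypotheses can be removed. In finite dimensions, the averages converge for all inclusions with a given nonempty closed convex solution set $Z$ if and only if every supporting hyperplane of $M$ containing $Z$ meets $M$ in dimension at most $\dim Z+1$. They always converge to a solution if and only if every such hyperplane meets $M$ exactly in $Z$. For convex minimization in Hilbert spaces, maximality is superfluous once a multiplier exists. For solvable problems with linear equality constraints, where $M$ is a proper closed subspace and a closed range condition holds, we characterize when the averages converge weakly for every extension of the objective outside $M$ that preserves maximality. In finite dimensions this happens exactly when there is a multiplier or the solution set is affine. Otherwise some such extension makes the averages diverge from every starting point.

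\section{Introduction and preliminaries}\label{sec1}

Since the work of Attouch and Czarnecki \cite{ac}, exterior penalization has become a standard approach to variational inequalities of the form
\begin{equation}\label{incl}
0\in Ax+Dx+N_M(x),
\end{equation}
in which the constraint set $M$ is known only as the set of zeros of an operator $B$ (see \cite{acp1,acp2,bb,bc14} and, for recent developments, \cite{qps,qsp}). Here $A$ is a maximally monotone operator on a real Hilbert space $\HH$, the operators $D$ and $B$ are monotone and Lipschitz continuous, and $N_M$ is the normal cone to $M$. The $n$-th iteration applies a splitting step of size $\lambda_n$ to $A+D+\beta_nB$, where $\beta_n$ is the penalty parameter. In general one can expect convergence not of the iterates $x_n$, but only of their averages
\begin{equation}\label{average}
z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k,\qquad \tau_n=\sum_{k=1}^n\lambda_k .
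\end{equation}

Bo\c t and Csetnek \cite{bc} proved the weak convergence of $(z_n)_{n\ge1}$ for a forward-backward-forward scheme with inertial effects and for its primal-dual version. Their hypotheses are of two kinds. The first kind concerns the parameters, and includes a summability condition expressed through the Fitzpatrick function of $B$. The second kind consists of qualification hypotheses. The sum $A+N_M$ has to be maximally monotone, as already in \cite{ac}, and \eqref{incl} has to be solvable, which in the primal-dual case means that a Lagrange multiplier exists.

One may suspect that the qualification hypotheses are technical. Maximality is used only to identify cluster points: without it the iterates are still bounded, and their distance to every solution converges. Moreover, the result on convex minimization, \cite[Theorem 19]{bc}, is stated for problems that have an optimal solution, without asking for a multiplier. (Statement numbers refer to the arXiv version of \cite{bc}.) For methods without a penalty term, partial results in the absence of multipliers are indeed known. Ryu, Liu and Yin \cite{rly} analyze feasibility and function values for Douglas--Rachford splitting under strong duality. Malitsky \cite{mal} shows that the cluster points of the averaged primal-dual hybrid gradient iterates are optimal, for finite-dimensional linearly constrained problems with a nonempty bounded solution set and an objective bounded from below.

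In this paper we keep the hypotheses of the first kind, fix arbitrary parameters satisfying them, and look for necessary and sufficient conditions. In Section \ref{sec2} we drop maximality, in finite dimensions. The outcome is decided by the exposed faces of $M$ that contain the solution set (Theorem \ref{th-faces}). For instance, the averages converge for every solvable problem in $\R^2$, although not always to a solution, while they can diverge for a uniquely solvable problem in $\R^3$. In Section \ref{sec3} we show that for convex minimization a multiplier makes maximality unnecessary. In Section \ref{sec4} we keep maximality and drop the multiplier, for linear equality constraints and a proper closed subspace $M$, under a closed range condition. Theorem \ref{th-ext} identifies the problems for which convergence does not depend on the values of the objective outside $M$. It implies that the first assertion of \cite[Theorem 19]{bc} is false as stated; Theorem \ref{th-kkt} is a corrected version. Our counterexamples depend on the parameter sequences, but they exist for every admissible choice, including $\alpha_n=0$.

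Some of the tools have known sources. The energy in Lemma \ref{l-energy} is that of \cite{aa,bc}. The argument in codimension one is due, for Fej\'er monotone sequences, to Bauschke, Dao and Moursi \cite{bdm}. Turning a vector almost without loss by many small projections is a classical device, used for example by Hundal \cite{hun}. The stagewise construction in Section \ref{sec4} is in the spirit of the resisting oracles of \cite{ny}, and other nonconvergent paths in convex optimization can be found in \cite{bp}. The point here is that such behavior can be produced by one fixed operator. We store infinitely many problems in ever thinner layers outside $M$, and the penalization itself uncovers them one after another.

Our notation follows \cite{book}. We write $\Gamma(\HH)$ for the proper, convex and lower semicontinuous functions on $\HH$, $f^*$ for the conjugate, $\Box$ for the infimal convolution, $J_A=(\id+A)^{-1}$ and $\prox_f=J_{\partial f}$. For a nonempty closed convex set $C$, the symbols $\delta_C$, $\sigma_C$, $d_C$ and $P_C$ stand for its indicator function, support function, distance function and projection. The dimension of a set is that of its affine hull. A \emph{supporting hyperplane} of $M$ is a set $\{x:\langle e,x\rangle=\sigma_M(e)\}$, with $e\ne0$, that meets $M$. It is allowed to contain $M$. The \emph{Fitzpatrick function} of $B$ is
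$$\varphi_B(x,u)=\sup_{y\in\HH}\{\langle x,By\rangle+\langle y,u\rangle-\langle y,By\rangle\}.$$

We end the section with three classical facts.

\begin{lemma}\label{l-known} Let $\HH$ be finite-dimensional.
\begin{itemize}
\item[(i)] {\rm(see \cite{book,rock-sum})} If $A$ is maximally monotone, then $\overline{\dom A}$ is convex. If, in addition, $M$ is closed and convex and $\dom A\cap\inte M\ne\emptyset$, then $A+N_M$ is maximally monotone.
\item[(ii)] {\rm(see \cite[Corollaries 33.3.3 and 37.5.2]{rock})} Let $\HH=\Pi\times\R$, and let $K:\Pi\times[0,+\infty)\to\R$ be continuous, convex in the first variable and concave in the second. Then the operator given by
$$A(y,s)=\partial\big(K(\cdot,s)\big)(y)\times\partial\big(-K(y,\cdot)+\delta_{[0,+\infty)}\big)(s)$$
for $s\ge0$, and by $A(y,s)=\emptyset$ for $s<0$, is maximally monotone.
\item[(iii)] {\rm(Ostrowski)} A bounded sequence with $x_{n+1}-x_n\to0$ has a connected set of cluster points.
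\end{itemize}
\end{lemma}

\section{The inertial penalty algorithm without maximality of the sum}\label{sec2}

We begin with the problem and the iterative scheme studied in \cite[Section 2]{bc}.

\begin{problem}\label{pr1} Let $A:\HH\rightrightarrows\HH$ be maximally monotone. Let $D,B:\HH\to\HH$ be monotone, with Lipschitz constants $\eta^{-1}$ and $\mu^{-1}$, respectively, and let $M=\zer B\ne\emptyset$. Find a zero of $A+D+N_M$.
\end{problem}

\begin{algorithm}\label{alg} Choose $x_0,x_1\in\HH$ and set, for $n\ge1$,
\begin{align*}
p_n&=J_{\lambda_nA}\big(x_n-\lambda_nDx_n-\lambda_n\beta_nBx_n+\alpha_n(x_n-x_{n-1})\big),\\
x_{n+1}&=p_n+\lambda_n(Dx_n-Dp_n)+\lambda_n\beta_n(Bx_n-Bp_n),
\end{align*}
where $\lambda_n,\beta_n>0$ and $\alpha_n\ge0$.
\end{algorithm}

We put $\kappa_n=\lambda_n\beta_n/\mu+\lambda_n/\eta$ and, for $p\in\ran N_M$,
$$\theta_n(p)=\beta_n\left[\sup_{u\in M}\varphi_B\left(u,\frac p{\beta_n}\right)-\sigma_M\left(\frac p{\beta_n}\right)\right].$$
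The definition of $\varphi_B$ gives
\begin{equation}\label{fitz}
\langle p,y\rangle-\sigma_M(p)-\beta_n\langle By,y-u\rangle\le\theta_n(p)\quad\forall y\in\HH\ \ \forall u\in M,
\end{equation}
and in particular $\theta_n(p)\ge0$. The conditions imposed on the parameters in \cite{bc} read as follows:
$$(H)\left\{\begin{array}{rl}
(i)&(\alpha_n)_{n\ge1}\mbox{ is nondecreasing and there are }n_0\ge1,\ \alpha\ge0,\ \sigma>0\mbox{ with}\\
&\alpha_n\le\alpha\mbox{ and }5\alpha+2\sigma+(1+4\alpha+2\sigma)\kappa_n^2\le1\mbox{ for all }n\ge n_0;\\
(ii)&\sum_{n\ge1}\lambda_n\theta_n(p)<+\infty\mbox{ for every }p\in\ran N_M;\\
(iii)&(\lambda_n)_{n\ge1}\in\ell^2\setminus\ell^1.
\end{array}\right.$$

\begin{remark}\label{r-bc} (a) By \cite[Theorem 10(ii)]{bc}, if $(H)$ holds, $A+N_M$ is maximally monotone and Problem \ref{pr1} is solvable, then $(z_n)_{n\ge1}$ converges weakly to a solution.

(b) Every nonempty closed convex set $M$ is compatible with $(H)$. Indeed, for $B=\id-P_M$ one has $\theta_n(p)\le\|p\|^2/(4\beta_n)$, so one can take $\lambda_n=1/n$, $\beta_n=\sqrt n$ and $\alpha_n=1/10$.
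\end{remark}

We will use the basic estimate of \cite{bc} at arbitrary test points. For $u\in\HH$ let
\begin{align}
E_n(u)&=\|x_n-u\|^2-\alpha_n\|x_{n-1}-u\|^2+2\alpha_n\|x_n-x_{n-1}\|^2\nonumber\\
&=(1-2\alpha_n)\|x_n-u\|^2+\alpha_n\|2x_n-x_{n-1}-u\|^2.\label{E}
\end{align}
Under $(H)(i)$ we have $\alpha<1/5$. Hence the weights in \eqref{E} are nonnegative, their sum is at most $1$, and $\|x_n-u\|^2\le2E_n(u)$. Also, $\kappa_n\le1$ for $n\ge n_0$.

\begin{lemma}\label{l-energy} Assume $(H)(i)$ and put $w_n=\lambda_n^{-1}\big(\alpha_n(x_n-x_{n-1})-(x_{n+1}-x_n)\big)$. Then $w_n\in(A+D+\beta_nB)p_n$ for $n\ge1$, and
\begin{equation}\label{energy}
E_{n+1}(u)-E_n(u)+\sigma\|x_n-p_n\|^2\le2\lambda_n\langle w_n,u-p_n\rangle\quad\forall u\in\HH\ \ \forall n\ge n_0.
\end{equation}
If, for some $u$, the right-hand side is majorized by a summable sequence, then $(x_n)$ is bounded, $x_n-p_n\to0$, $x_{n+1}-x_n\to0$ and $(\|x_n-u\|)$ converges.
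\end{lemma}

\begin{proof} The inclusion follows by eliminating $Dx_n+\beta_nBx_n$ from the two steps of the algorithm. Write $\Delta_n=x_n-x_{n-1}$ and $\varphi_n=\|x_n-u\|^2$. Then
\begin{align*}
2\langle\Delta_{n+1},p_n-u\rangle&=\varphi_{n+1}-\varphi_n+\|x_n-p_n\|^2-\|x_{n+1}-p_n\|^2,\\
2\langle\Delta_n,p_n-u\rangle&=\varphi_n-\varphi_{n-1}+\|\Delta_n\|^2-2\langle\Delta_n,x_n-p_n\rangle\\
&\le\varphi_n-\varphi_{n-1}+2\|\Delta_n\|^2+\|x_n-p_n\|^2.
\end{align*}
We have $\|x_{n+1}-p_n\|\le\kappa_n\|x_n-p_n\|$, and therefore $\|\Delta_{n+1}\|^2\le2(1+\kappa_n^2)\|x_n-p_n\|^2$. Since $\alpha_n\le\alpha_{n+1}\le\alpha$, it follows that
\begin{align*}
2\lambda_n\langle w_n,u-p_n\rangle&\ge E_{n+1}(u)-E_n(u)-2\alpha\|\Delta_{n+1}\|^2+(1-\kappa_n^2-\alpha)\|x_n-p_n\|^2\\
&\ge E_{n+1}(u)-E_n(u)+\big(1-5\alpha-(1+4\alpha)\kappa_n^2\big)\|x_n-p_n\|^2,
\end{align*}
which gives \eqref{energy}. Under the additional assumption, the nonnegative sequence $(E_n(u))$ converges and $\sum_n\|x_n-p_n\|^2<+\infty$. Thus $(x_n)$ is bounded, $\Delta_n\to0$ and $E_n(u)=(1-\alpha_n)\varphi_n+o(1)$, so $(\varphi_n)$ converges.
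\end{proof}

The next lemma describes what remains true without maximality.

\begin{lemma}\label{l-feas} Let $\HH$ be finite-dimensional, let $(H)$ hold and let $Z=\zer(A+D+N_M)$ be nonempty. Then $(\|x_n-u\|)$ converges for every $u\in Z$, and the cluster points of $(x_n)$ form a nonempty connected subset of $M\cap\overline{\dom A}$.
\end{lemma}

\begin{proof} Let $u\in Z$, take $p\in N_M(u)$ with $-p\in(A+D)u$, and put $b_n=\langle Bp_n,p_n-u\rangle\ge0$. By the monotonicity of $A+D$ and \eqref{fitz},
$$2\langle w_n,u-p_n\rangle\le2\langle p,p_n-u\rangle-2\beta_nb_n\le\theta_n(2p)-\beta_nb_n.$$
So the last part of Lemma \ref{l-energy} applies, and \eqref{energy} also gives $\sum_n\lambda_n\beta_nb_n<+\infty$. In view of $p_n\in\dom A$ and Lemma \ref{l-known}(iii), it remains to exclude a cluster point $\bar x\notin M$.

For such a point, $q=\bar x-P_M\bar x$ lies in $\ran N_M$ and $\langle q,\bar x\rangle-\sigma_M(q)=\|q\|^2>0$. Since $\liminf_n\theta_n(q)=0$ by $(H)(ii)$--$(iii)$, inequality \eqref{fitz} forces $\langle B\bar x,\bar x-u\rangle>0$. Hence there are $c,\rho>0$ such that
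$$\langle q,y\rangle-\sigma_M(q)\ge c\quad\mbox{and}\quad\langle By,y-u\rangle\ge c\qquad\mbox{whenever }\|y-\bar x\|\le\rho.$$
For $n$ in $I=\{n:\|p_n-\bar x\|\le\rho\}$ we get $c\le\theta_n(q)+\beta_nb_n$ and $c\le b_n$. Thus
\begin{equation}\label{short}
\sum_{n\in I}\lambda_n(1+\beta_n)<+\infty.
\end{equation}

Take $\xi\in\dom A$ with $\|\xi-\bar x\|<\rho/4$. As $A+D+\beta_nB$ is monotone and $(p_n)$ is bounded, there is $C>0$ with $2\langle w_n,\xi-p_n\rangle\le C(1+\beta_n)$ for all $n$. Along a subsequence converging to $\bar x$ we find $m\ge n_0$ such that
$$E_m(\xi)\le\frac{\rho^2}{16},\qquad C\sum_{n\in I,\,n\ge m}\lambda_n(1+\beta_n)\le\frac{\rho^2}{16},\qquad\sup_{n\ge m}\|x_n-p_n\|\le\frac\rho4.$$
Let $n\ge m$ and suppose that $m,\dots,n-1\in I$. Then $E_n(\xi)\le\rho^2/8$ by \eqref{energy}, so $\|x_n-\xi\|\le\rho/2$ and $n\in I$. By induction $I$ contains every $n\ge m$, and \eqref{short} contradicts $(H)(iii)$.
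\end{proof}

We now construct operators for which the averages follow a prescribed sequence in a face of $M$.

\begin{lemma}\label{l-track} Let $\HH$ be finite-dimensional, let $(H)$ hold and let $\Pi$ be a supporting hyperplane of $M$. Let $Z$ and $C_k$, $k\ge1$, be closed convex sets with $\emptyset\ne Z\subseteq C_k\subseteq M\cap\Pi$. Let $\eps\in(0,1]$ and let $(\xi_k)_{k\ge1}$ be a bounded sequence such that
\begin{equation}\label{chain}
\xi_k\in C_k,\qquad \xi_{k+1}-\xi_k\perp C_k-\xi_k\quad\forall k\ge1,\qquad\sum_{k\ge1}\|\xi_{k+1}-\xi_k\|^2\le\eps^2.
\end{equation}
Then there are a maximally monotone operator $A$ with $\zer(A+N_M)=Z$, a neighborhood $U$ of $\xi_1$ and integers $N_1<N_2<\dots$ such that, for $D=0$ and all $x_0,x_1\in U$,
$$\limsup_{k\to+\infty}\|z_{N_{k+1}}-\xi_k\|\le4\eps.$$
\end{lemma}

\begin{proof} After a translation, which leaves $\theta_n$ unchanged, we may assume that $0\in Z$ and $\Pi=e^\perp$, where $\|e\|=1$ and $\sigma_M(e)=0$. Then $Qe\in N_M(0)$ for all $Q\ge0$. We identify $y+se$, for $y\in\Pi$, with $(y,s)$, and we write $p_n=(y_n,s_n)$. Put $\eps_k=2^{-k}\eps^2$ and $c_0=2+2\|\xi_1\|^2$, and fix a number $R$ larger than each of
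\begin{equation}\label{R}
\sup_k\|\xi_k\|,\qquad2c_0+2,\qquad\sqrt{2c_0}+\sqrt{c_0/\sigma},\qquad\Big(\frac{c_0}\sigma\sum_{n\ge1}\lambda_n^2\Big)^{1/2}.
\end{equation}
The proof has five parts.

(a) \emph{The operator.} Let $m_j\ge1$ be integers and let $a_j\in(0,1]$ satisfy $a_{j+1}\le a_j/2$. Both sequences will be chosen in (b). For $y\in\Pi$ and $s\ge0$ define
$$K(y,s)=\sum_{j\ge1}\min\Big\{s,\frac{a_j}{m_j}\Big\}\big(m_jd_{C_j}(y)+d_Z(y)\big).$$
The $j$-th term lies between $0$ and $2a_j\|y\|$. Hence $K$ is continuous, convex in $y$ and concave in $s$. Let $A$ be the maximally monotone operator of Lemma \ref{l-known}(ii). Adding the two subgradient inequalities gives
\begin{equation}\label{saddle}
\langle w,(\xi,t)-(y,s)\rangle\le K(\xi,s)-K(y,t)\quad\forall w\in A(y,s)\ \ \forall\xi\in\Pi\ \ \forall t\ge0.
\end{equation}

Clearly $M\cap\dom A\subseteq\Pi$ and $K(\cdot,0)=0$. If $y\in Z$, then $K(y,\cdot)=0$, so $0\in A(y,0)$. If $y\in\Pi\setminus Z$, then for every $k$ we have $K(y,s)\ge ksd_Z(y)$ for small $s$, so $A(y,0)=\emptyset$. Therefore $\zer(A+N_M)=Z$.

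(b) \emph{The constants.} Put $Q_k=R+2R\sum_{j<k}m_j$. We require, for every $k\ge1$,
\begin{gather}
\sum_{n\ge N_k}\lambda_n\theta_n(Q_ke)\le\frac{\eps_k}4,\label{c1}\\
N_k<m_k\le N_{k+1},\qquad\sum_{n=N_k}^{m_k-1}\lambda_n\ge\frac{9R}{a_k\sqrt{\eps_k}},\qquad\tau_{N_{k+1}}\ge k\tau_{N_k},\label{c2}\\
16Ra_{k+1}\tau_{N_{k+1}}\le\eps_k.\label{c3}
\end{gather}
First choose $N_1\ge n_0$ satisfying \eqref{c1}. By \eqref{saddle}, $\|J_{\lambda A}\xi_1-\xi_1\|^2\le\lambda\sup_sK(\xi_1,s)\le4\lambda Ra_1$ for all $\lambda>0$. Since $B\xi_1=0$ and resolvents are nonexpansive,
$$\|p_n-\xi_1\|\le(1+\kappa_n)\|x_n-\xi_1\|+\alpha\|x_n-x_{n-1}\|+2\sqrt{\lambda_nRa_1},$$
while $\|x_{n+1}-p_n\|\le\kappa_n\|x_n-p_n\|$. We can therefore choose $a_1$ and $U$ so small that, whatever the remaining constants are,
\begin{equation}\label{start}
E_{N_1}(\xi_1)\le\eps^2\quad\forall x_0,x_1\in U.
\end{equation}
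Once $N_k$, $a_k$ and $m_1,\dots,m_{k-1}$ are known, we choose $m_k$ large, then $N_{k+1}$ large, and then $a_{k+1}$ small. By $(H)(ii)$--$(iii)$ this achieves \eqref{c1}--\eqref{c3}.

From now on let $x_0,x_1\in U$. By \eqref{saddle} and the monotonicity of $B$, the right-hand side of \eqref{energy} is nonpositive for $u=0$. Moreover, $E_n(u')\le2E_n(u)+2\|u-u'\|^2$ by \eqref{E}, so $E_{N_1}(0)\le c_0$. Hence $E_n(0)\le c_0$ for $n\ge N_1$ and $\sum_{n\ge N_1}\|x_n-p_n\|^2\le c_0/\sigma$. In view of \eqref{R}, for $n\ge N_1$,
\begin{equation}\label{bounds}
\|p_n\|\le R,\qquad\sup_{\|u\|\le1}E_n(u)\le R,\qquad\sum_{i\ge N_1}\lambda_i\|x_i-p_i\|\le R.
\end{equation}

(c) \emph{Between $N_k$ and $N_{k+1}$ the points of $C_k$ behave almost like solutions.} Let $\xi\in C_k$ with $\|\xi\|\le R$. Splitting the series at the index $k$, we get $K(\xi,s)\le Q_ks+4Ra_{k+1}$. By \eqref{energy}, \eqref{saddle} and \eqref{fitz},
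$$E_{n+1}(\xi)-E_n(\xi)\le2\lambda_n\big[K(\xi,s_n)-\beta_n\langle Bp_n,p_n-\xi\rangle\big]\le2\lambda_n\theta_n(Q_ke)+8Ra_{k+1}\lambda_n.$$
Together with \eqref{c1} and \eqref{c3}, this yields
\begin{equation}\label{fejer}
E_n(\xi)\le E_i(\xi)+\eps_k\qquad\mbox{for }N_k\le i\le n\le N_{k+1}.
\end{equation}

(d) \emph{The iterates come close to $C_k$.} We test with $u=(a_k/m_k)e$, a point outside $M$. We have $K(0,\cdot)=0$ and $K(y,a_k/m_k)\ge a_kd_{C_k}(y)$. For $n\ge N_k$ we also have $\lambda_n\beta_n\|Bp_n\|\le\kappa_n\|p_n\|\le R$ and, by \eqref{fitz} and $s_n\ge0$,
$$-\beta_n\langle Bp_n,p_n\rangle\le\theta_n(Q_ke)-Q_ks_n\le\theta_n(Q_ke)-a_ks_n.$$
Since $d_{C_k}(p_n)\le d_{C_k}(y_n)+s_n$, we obtain from \eqref{energy} and \eqref{saddle}
$$E_{n+1}(u)-E_n(u)\le-2a_k\lambda_nd_{C_k}(p_n)+\frac{2R}{m_k}+2\lambda_n\theta_n(Q_ke).$$
Summation over $N_k\le n<m_k$ gives $2a_k\sum_n\lambda_nd_{C_k}(p_n)\le4R$, and so, by \eqref{bounds},
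$$\sum_{n=N_k}^{m_k-1}\lambda_n\big(d_{C_k}(p_n)+\|x_n-p_n\|\big)\le\frac{3R}{a_k}.$$
By \eqref{c2}, some index $i$ in this range satisfies $d_{C_k}(p_i)+\|x_i-p_i\|\le\sqrt{\eps_k}/3$. Put $\zeta_k=P_{C_k}p_i$. Then $\|\zeta_k\|\le R$, because $0\in C_k$. Both $x_i$ and $x_{i+1}$ lie within $\sqrt{\eps_k}/3$ of $\zeta_k$, so $E_{i+1}(\zeta_k)\le\eps_k$ by \eqref{E}. Now \eqref{fejer} gives
\begin{equation}\label{near}
E_{N_{k+1}}(\zeta_k)\le2\eps_k.
\end{equation}

(e) \emph{Conclusion.} By the orthogonality in \eqref{chain}, for every $x\in\HH$,
\begin{align*}
\|x-\xi_{k+1}\|^2&=\|x-\xi_k\|^2+\|\xi_{k+1}-\xi_k\|^2-2\langle x-\zeta_k,\xi_{k+1}-\xi_k\rangle\\
&\le\|x-\xi_k\|^2+\|x-\zeta_k\|^2+2\|\xi_{k+1}-\xi_k\|^2.
\end{align*}
We apply this to both terms of \eqref{E} and use \eqref{fejer} and \eqref{near}:
$$E_{N_{k+1}}(\xi_{k+1})\le E_{N_k}(\xi_k)+3\eps_k+2\|\xi_{k+1}-\xi_k\|^2.$$
With \eqref{start} this gives $E_{N_k}(\xi_k)\le6\eps^2$ for all $k$. For $N_k\le n\le N_{k+1}$ we thus have $E_n(\xi_k)\le7\eps^2$ and $\|x_n-\xi_k\|\le4\eps$. The sequences $(x_n)$ and $(\xi_k)$ are bounded, and by \eqref{c2} the indices $n<N_k$ carry at most the fraction $1/k$ of the weight in $z_{N_{k+1}}$. The assertion follows.
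\end{proof}

We can now state the first criterion.

\begin{theorem}\label{th-faces} Let $\HH$ be finite-dimensional. Fix $B$, $\mu$, $\eta$ and parameters satisfying $(H)$, and let $Z\subseteq M$ be nonempty, closed and convex. Consider all pairs $(A,D)$ as in Problem \ref{pr1} for which $\zer(A+D+N_M)=Z$.
\begin{itemize}
\item[(i)] The sequence $(z_n)_{n\ge1}$ converges for all such pairs and all starting points if and only if
$$\dim(M\cap\Pi)\le\dim Z+1\quad\mbox{for every supporting hyperplane }\Pi\mbox{ of }M\mbox{ with }Z\subseteq\Pi.$$
\item[(ii)] It converges to an element of $Z$ for all such pairs and all starting points if and only if
$$M\cap\Pi=Z\quad\mbox{for every supporting hyperplane }\Pi\mbox{ of }M\mbox{ with }Z\subseteq\Pi.$$
\end{itemize}
If one of the two conditions is violated, the corresponding conclusion fails for a pair with $D=0$ and for a nonempty open set of starting points.
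\end{theorem}

\begin{proof} (a) We first prove sufficiency. If $\dom A\cap\inte M\ne\emptyset$, both conclusions follow from Lemma \ref{l-known}(i) and Remark \ref{r-bc}(a). Otherwise some supporting hyperplane $\Pi$ of $M$ contains $M\cap\overline{\dom A}$, and hence $Z$. Indeed, if $\inte M=\emptyset$, we take a hyperplane containing $M$. If $\inte M\ne\emptyset$, we separate $\inte M$ from the convex set $\overline{\dom A}$.

By Lemma \ref{l-feas}, the set $\Omega$ of cluster points of the bounded sequence $(x_n)$ is a connected subset of $M\cap\Pi$, and each $u\in Z$ has the same distance to all points of $\Omega$. Thus the points of $\Omega$ have the same projection onto $\aff Z$ and the same distance to $\aff Z$. If $\dim(M\cap\Pi)\le\dim Z+1$, this leaves at most two points, so $\Omega$ is a singleton. Then $(x_n)$ and $(z_n)$ converge to a point of $M\cap\Pi$. This proves sufficiency in (i) and (ii).

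(b) Suppose that $Z\subseteq\Pi$ and that there is $\xi\in(M\cap\Pi)\setminus Z$. Apply Lemma \ref{l-track} with $C_k=M\cap\Pi$, $\xi_k=\xi$ and $4\eps<d_Z(\xi)$. The resulting averages have a cluster point outside $Z$, which proves necessity in (ii).

(c) Suppose that $Z\subseteq F:=M\cap\Pi$ and $\dim F\ge\dim Z+2$. We may assume that $0\in Z$. Put $Y=\spa Z$ and take a point of $\ri F\setminus Y$. Write it as $c+re_1$, where $c\in Y$, $r>0$ and $e_1$ is a unit vector in $Y^\perp\cap\spa F$. Take a unit vector $e_2\in Y^\perp\cap\spa F$ orthogonal to $e_1$, and let $u(t)=e_1\cos t+e_2\sin t$. There is $\delta\in(0,1)$ such that
$$c+\rho u(t)\in F\qquad\forall\rho\in[r,r+\delta]\ \ \forall t\in[0,\delta].$$
Fix $\eps\in(0,1]$ with $8\eps<r\|u(\delta)-u(0)\|$.

Let $(t_k)_{k\ge1}$ sweep $[0,\delta]$ back and forth, the $j$-th sweep being made in $2^jJ$ equal steps, where $J$ is a positive integer. Then $\sum_k(t_{k+1}-t_k)^2=\delta^2/J$. Define
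$$r_1=r,\qquad r_{k+1}=\frac{r_k}{\cos(t_{k+1}-t_k)},\qquad\xi_k=c+r_ku(t_k),\qquad C_k=F\cap\big(Y+\R u(t_k)\big).$$
The sequence $(r_k)$ increases to a finite limit $r_\infty$, which tends to $r$ as $J\to+\infty$. Fix $J$ so that $r_\infty\le r+\delta$ and $r_\infty^2-r^2\le\eps^2$. The vector $\xi_{k+1}-\xi_k$ is orthogonal to $Y$ and to $u(t_k)$, and its squared norm is $r_{k+1}^2-r_k^2$. Hence \eqref{chain} holds.

The points $c+r_\infty u(0)$ and $c+r_\infty u(\delta)$ are cluster points of $(\xi_k)$ and are more than $8\eps$ apart. So the averages provided by Lemma \ref{l-track} do not converge.
\end{proof}

\begin{remark}\label{r-faces} Part (a) of the proof does not use that $Z$ is closed or convex, and in (b) and (c) one may take for $Z$ a single point. In finite dimensions and under $(H)$ we therefore obtain the following.

(a) For a given $B$, the maximality hypothesis can be deleted from \cite[Theorem 10(ii)]{bc} if and only if every supporting hyperplane meets $M$ in a single point.

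(b) The averages converge for every solvable instance if and only if every supporting hyperplane meets $M$ in a set of dimension at most one. This holds for every $M$ in $\R^2$ and for the Lorentz cone in any dimension. It fails for a plane, a half-space or the orthant in $\R^3$, and for the positive semidefinite cones of order at least three. In these cases divergence occurs for a problem with a unique solution, which is even a common zero of $A$ and $B$.
\end{remark}

\section{The primal-dual penalty algorithm without maximality of the sum}\label{sec3}

For convex minimization the geometry of $M$ is no obstacle to the convergence of the primal averages. From now on the spaces may be infinite-dimensional.

\begin{problem}\label{pr2} Let $\HH$ and $\GG$ be real Hilbert spaces and $L:\HH\to\GG$ a linear continuous operator. Let $f\in\Gamma(\HH)$ and $g,l\in\Gamma(\GG)$, with $l$ strongly convex. Let $h,\Psi:\HH\to\R$ be convex with Lipschitz continuous gradients, and assume that $M=\argmin\Psi\ne\emptyset$ and $\min\Psi=0$. The problem is
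$$\inf_{x\in M}\Phi(x),\qquad\Phi=f+(g\Box l)\circ L+h.$$
We assume that $M\cap\dom\Phi\ne\emptyset$ and denote by $S$ the possibly empty set of optimal solutions.
\end{problem}

Finitely many composite terms, as in \cite[Problem 16]{bc}, are covered by taking a product space for $\GG$. The primal-dual scheme \cite[Algorithm 17]{bc} can be written as follows.

\begin{algorithm}\label{alg-pd} Run Algorithm \ref{alg} in $\HH\times\GG$ with the operators
\begin{gather*}
\widetilde A(x,v)=\partial f(x)\times\partial g^*(v),\qquad\widetilde B(x,v)=(\nabla\Psi(x),0),\\
\widetilde D(x,v)=\big(\nabla h(x)+L^*v,\nabla l^*(v)-Lx\big).
\end{gather*}
\end{algorithm}

We denote the iterates by $(x_n,v_n)$ and $(p_n,q_n)$, and call $(x_0,v_0,x_1,v_1)$ the starting point. The symbol $z_n$ is reserved for the primal averages \eqref{average}. The numbers $\eta^{-1}$ and $\mu^{-1}$ are now Lipschitz constants of $\widetilde D$ and $\widetilde B$. We say that a \emph{multiplier exists} if $\widetilde A+\widetilde D+N_{M\times\GG}$ has a zero. With
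$$\widehat\theta_n(p)=\beta_n\left[\Psi^*\left(\frac p{\beta_n}\right)-\sigma_M\left(\frac p{\beta_n}\right)\right]=\sup_{y\in\HH}\big\{\langle p,y\rangle-\sigma_M(p)-\beta_n\Psi(y)\big\}\ge0,$$
the conditions on the parameters become
$$(H^{opt})\left\{\begin{array}{l}
(H)(i)\mbox{ and }(H)(iii)\mbox{ hold};\\
\sum_{n\ge1}\lambda_n\widehat\theta_n(p)<+\infty\mbox{ for every }p\in\ran N_M.
\end{array}\right.$$
The first assertion of \cite[Theorem 19]{bc} is that $(z_n)$ converges weakly to a point of $S$ whenever $(H^{opt})$ holds, $\partial f+N_M$ is maximally monotone and $S\ne\emptyset$.

For $v\in\dom g^*$ let $\LL(x,v)=f(x)+h(x)+\langle Lx,v\rangle-g^*(v)-l^*(v)$. Since $l^*$ is finite and continuous, $g\Box l=(g^*+l^*)^*$, so $\Phi=\sup_v\LL(\cdot,v)$. Let $\mathcal F$ be the family of all functions
$$\ell=\ell_0+\langle p,\cdot\rangle-\sigma_M(p),$$
where $p\in\ran N_M$ and $\ell_0$ is a continuous affine minorant of $\LL(\cdot,v)$ for some $v\in\dom g^*$. The pointwise supremum of $\mathcal F$ is $\Phi+\delta_M$.

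\begin{lemma}\label{l-avg} Assume $(H^{opt})$ and let the starting point range over a bounded set.
\begin{itemize}
\item[(i)] For all $\ell\in\mathcal F$ and $x\in M\cap\dom\Phi$ there is a constant $c$, the same for all these starting points, such that $\ell(z_n)\le\Phi(x)+c/\tau_n$ for all $n\ge n_0$.
\item[(ii)] Every weak sequential cluster point of $(z_n)$ lies in $S$.
\item[(iii)] If $C$ is weakly compact and $C\cap S=\emptyset$, then there is $\delta>0$ such that the distance from $z_n$ to $C$ is at least $\delta$ for all large $n$, uniformly in the starting point.
\end{itemize}
\end{lemma}

\begin{proof} The two components of $w_n$ in Lemma \ref{l-energy} are subgradients of $\LL(\cdot,q_n)+\beta_n\Psi$ at $p_n$ and of $-\LL(p_n,\cdot)$ at $q_n$. Hence, for $x\in M\cap\dom\Phi$ and $v\in\dom g^*$,
\begin{equation}\label{gap}
\langle w_n,(x,v)-(p_n,q_n)\rangle\le\Phi(x)-\LL(p_n,v)-\beta_n\Psi(p_n).
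\end{equation}
If $v$ and $p$ are associated with $\ell\in\mathcal F$, the right-hand side is at most $\Phi(x)-\ell(p_n)+\widehat\theta_n(p)$. Further,
$$2\lambda_n\big(\ell(x_n)-\ell(p_n)\big)\le\sigma\|x_n-p_n\|^2+\lambda_n^2\|\nabla\ell\|^2/\sigma.$$
So \eqref{energy} gives, for $n\ge n_0$,
$$2\lambda_n\big(\ell(x_n)-\Phi(x)\big)\le E_n(x,v)-E_{n+1}(x,v)+2\lambda_n\widehat\theta_n(p)+\lambda_n^2\|\nabla\ell\|^2/\sigma.$$
The iterates up to index $n_0$ are Lipschitz functions of the starting point, so summation proves (i). Statement (ii) follows by passing to the limit and taking the supremum over $\mathcal F$.

For each $y\in C$ there are $x\in M\cap\dom\Phi$, $\ell\in\mathcal F$ and $\gamma>0$ with $\ell(y)>\Phi(x)+\gamma$. Finitely many of the open half-spaces $\{\ell>\Phi(x)+\gamma\}$ cover $C$. For each of them, (i) gives $\ell(z_n)\le\Phi(x)+\gamma/2$ for large $n$, uniformly in the starting point. This proves (iii).
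\end{proof}

\begin{theorem}\label{th-kkt} Assume $(H^{opt})$ and that a multiplier exists. Then $(z_n)_{n\ge1}$ converges weakly to an optimal solution of Problem \ref{pr2}, whether or not $\partial f+N_M$ is maximally monotone.
\end{theorem}

\begin{proof} Let $(\bar x,\bar v)$ be a zero of $\widetilde A+\widetilde D+N_{M\times\GG}$. Then $\LL(\bar x,\bar v)=\Phi(\bar x)$, and there is $p\in N_M(\bar x)$ such that
$$\LL(y,\bar v)\ge\Phi(\bar x)-\langle p,y\rangle+\sigma_M(p)\quad\forall y\in\HH.$$
In particular $\bar x\in S$. For $v=\bar v$ and any $x\in S$, the right-hand side of \eqref{gap} is at most $\widehat\theta_n(p)$. By Lemma \ref{l-energy}, $(x_n)$ is bounded and $\|x_n-x\|^2+\|v_n-\bar v\|^2$ converges for every $x\in S$. Hence $\langle x_n,x-x'\rangle$ and $\langle z_n,x-x'\rangle$ converge for all $x,x'\in S$. By Lemma \ref{l-avg}(ii) we may take for $x$ and $x'$ any two weak sequential cluster points of $(z_n)$, which must therefore coincide.
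\end{proof}

\section{Linearly constrained convex minimization problems}\label{sec4}

It remains to see whether maximality can replace the multiplier. We answer this question, problem by problem, for linear equality constraints.

\begin{problem}\label{pr3} In Problem \ref{pr2} let $h=0$ and $g=l=\delta_{\{0\}}$. Let $M\ne\HH$ be a closed linear subspace such that $L(M)$ is closed, and put $V=M\cap\ker L$. Let $f_0\in\Gamma(\HH)$ satisfy $\dom f_0\subseteq M$, and suppose that
$$f_*=\min\{f_0(x):x\in M,\ Lx=0\}$$
is finite and attained, with solution set $S$. We call $f\in\Gamma(\HH)$ an \emph{admissible extension} of $f_0$ if $f=f_0$ on $M$ and $\partial f+N_M$ is maximally monotone.
\end{problem}

Throughout the section we fix $\Psi$, $L$ and parameters satisfying $(H^{opt})$. All admissible extensions describe the same minimization problem, and all of them satisfy the hypotheses of the first assertion of \cite[Theorem 19]{bc}.

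Since $\partial f+N_M\subseteq\partial f_0$, maximality means that $\partial f+N_M=\partial f_0$. The closed range theorem, applied to $L|_M$, gives $V^\perp=M^\perp+\ran L^*$. So, for any admissible extension, a multiplier exists if and only if
\begin{equation}\label{mult}
\partial f_0(\bar x)\cap V^\perp\ne\emptyset\quad\mbox{for some }\bar x\in S.
\end{equation}

We will use repeatedly the following observation. If a function in $\Gamma(\HH)$ is bounded from above on a translate of a subspace $W$, then all its continuous affine minorants have their slopes in $W^\perp$. The function is therefore invariant under translations by $W$, and its subgradients lie in $W^\perp$.

\begin{lemma}\label{l-bdd} Let $W$ be a closed subspace with $S+W=S$, and assume that
\begin{equation}\label{coer}
f_0+kd_V\mbox{ is coercive on }W^\perp\mbox{ for some }k>0.
\end{equation}
Then, for every admissible extension and every starting point, $(z_n)$ is bounded and $(P_Wz_n)$ converges. If $\HH$ is finite-dimensional, \eqref{coer} holds whenever $S+W=S$ and $S\cap W^\perp$ is bounded.
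\end{lemma}

\begin{proof} We have $W\subseteq V$, and the operators $\partial f$, $\nabla\Psi$ and $L^*$ take their values in $W^\perp$. By Lemma \ref{l-energy}, $P_W(x_{n+1}-x_n)=\alpha_nP_W(x_n-x_{n-1})$. Thus $(P_Wx_n)$ and $(P_Wz_n)$ converge.

By \eqref{coer} and convexity, $f_0+kd_V\ge\gamma\|\cdot\|-c$ on $W^\perp$ for some $\gamma>0$ and $c\in\R$. Let $y\in W^\perp$ with $\|y\|<\gamma$. The $W$-invariant function $f_0+kd_V-\langle y,\cdot\rangle$ attains its minimum at some $x\in\HH$. Hence
$$y\in\partial f_0(x)+V^\perp=\partial f(x)+\ran L^*+M^\perp,$$
so $y$ is the slope of a member of $\mathcal F$. By Lemma \ref{l-avg}(i), $(\langle y,z_n\rangle)$ is bounded from above. The uniform boundedness principle shows that $(P_{W^\perp}z_n)$ is bounded.

For the last statement, take $\bar x\in S\cap W^\perp$ and a sphere $\Sigma$ in $W^\perp$, centered at $\bar x$, that misses $S$. The compact sets $\Sigma\cap\{f_0+kd_V\le f_*\}$ decrease with $k$ and have empty intersection, so one of them is empty. For this $k$ the convex set $W^\perp\cap\{f_0+kd_V\le f_*\}$ contains $\bar x$ and is bounded. In finite dimensions this implies \eqref{coer}.
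\end{proof}

Suppose now that \eqref{mult} fails. Let $\mathcal P$ be the set of Lipschitz continuous convex minorants $\psi:\HH\to\R$ of $f_0$, and put $U_\psi=\{a\in V:\psi(a)<f_*\}$. Then
\begin{equation}\label{dense}
S\subseteq\overline{U_\psi}\quad\forall\psi\in\mathcal P.
\end{equation}
Indeed, let $\bar x\in S$. If $U_\psi$ were empty, $\bar x$ would minimize $\psi$ on $V$, with $\psi(\bar x)=f_0(\bar x)$. The nonempty set $\partial\psi(\bar x)\cap V^\perp$ would then lie in $\partial f_0(\bar x)$, a contradiction. So there is $a\in U_\psi$, and the segment $[a,\bar x)$ lies in $U_\psi$.

Let $T$ be the recession cone of $S$. We call a weakly compact set $C$ \emph{avoidable} if for every $\psi\in\mathcal P$ there is $a\in U_\psi$ with $(a+T)\cap C=\emptyset$.

\begin{lemma}\label{l-steer} Suppose that \eqref{mult} fails and let $C_k$, $k\ge1$, be avoidable sets. Then there are an admissible extension $f$ and integers $N_k\ge k$ such that $z_{N_k}\notin C_k$ for every $k$ and every starting point of norm at most $k$.
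\end{lemma}

\begin{proof} (a) Let $C$ be avoidable and $\psi\in\mathcal P$. We show that there is $\psi'\in\mathcal P$, with $\psi'\ge\psi$, such that $C$ contains no minimizer of $\psi'$ on $V$.

Take $a\in U_\psi$ with $(a+T)\cap C=\emptyset$, and put $c=\psi(a)<f_*$. Let $\widehat\psi$ be the supremum of the continuous affine minorants $\ell$ of $f_0$ with $\ell(a)\le c$. Its epigraph is the closed convex hull of $\epi f_0\cup\{(a,c)\}$. Suppose that $y\in V$ and $\widehat\psi(y)\le c$. Then
$$(y,c)=\lim_{j\to+\infty}\big[(1-t_j)(a,c)+t_j(y_j,r_j)\big],\qquad(y_j,r_j)\in\epi f_0,\quad[0,1]\ni t_j\to t.$$
If $t>0$, then $(a+(y-a)/t,c)\in\epi f_0$, which is impossible because $f_0\ge f_*$ on $V$. Thus $t=0$, and $(y-a,0)=\lim_jt_j(y_j,r_j)$ is a recession direction of $\epi f_0$. As $y-a\in V$, this gives $y\in a+T$.

Consequently $\widehat\psi>c$ on $C\cap V$. By weak compactness, finitely many of the above minorants $\ell$ suffice for the sets $\{\ell>c\}$ to cover $C\cap V$. Let $\psi'$ be the maximum of these minorants and $\psi$. Then $\psi'>c=\psi'(a)$ on $C\cap V$, as required.

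(b) Fix a unit vector $e\in M^\perp$. Put $s(x)=\langle e,x\rangle$ and $O(\eps)=\{x:s(x)\ge\eps,\ \|x\|\le1/\eps\}$. Let $F=G+\delta_{\{s\ge0\}}$, where $G$ is convex and Lipschitz continuous, and let $f\in\Gamma(\HH)$ satisfy
\begin{equation}\label{layer}
f\ge F\mbox{ on }\HH,\qquad f=F\mbox{ on }O(\eps).
\end{equation}
We claim that, for fixed $N$, the averages $z_N$ generated for $f$ and for $F$ differ by $O(\sqrt\eps)$ as $\eps\downarrow0$, uniformly in $f$ and on bounded sets of starting points.

Fix $\lambda>0$ and let $y$ range over a bounded set. Put $p=\prox_{\lambda F}y$, $p'=\prox_{\lambda f}y$ and $Q=\|\cdot-y\|^2/(2\lambda)$. For small $\eps$ we have $p+\eps e\in O(\eps)$, and so
$$(F+Q)(p)+\frac{\|p'-p\|^2}{2\lambda}\le(F+Q)(p')\le(f+Q)(p')\le(F+Q)(p+\eps e)\le(F+Q)(p)+O(\eps).$$
Hence $\|p'-p\|=O(\sqrt\eps)$. The first $N$ iterations for $F$ evaluate the proximal maps only on a bounded set. Since $\prox_{\lambda f}$ is nonexpansive and the other maps in Algorithm \ref{alg-pd} are Lipschitz continuous, the claim follows by induction on the iteration number.

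(c) We construct $f$. Let $\phi_k$ be the supremum of the continuous affine minorants of $f_0$ whose slope has norm at most $k_0+k$, where $k_0$ is so large that this family is nonempty. Then $\phi_k\in\mathcal P$ and $\phi_k\uparrow f_0$. By (a), there are $\psi_1\le\psi_2\le\dots$ in $\mathcal P$, with $\psi_k\ge\phi_k$, such that $C_k$ contains no minimizer of $\psi_k$ on $V$. For numbers $\rho_1=0$ and $\rho_2,\rho_3,\ldots\ge0$, to be chosen inductively, put
$$F_k=\max_{j\le k}(\psi_j-\rho_js)+\delta_{\{s\ge0\}},\qquad f=\sup_{k\ge1}F_k.$$

Suppose that $\rho_1,\dots,\rho_k$ are known. Since $F_k=\psi_k$ on $V$, Lemma \ref{l-avg}(iii) applies to the objective $F_k$ and the set $C_k$. It yields $N_k\ge k$ such that $z_{N_k}$ keeps a fixed positive distance from $C_k$ for all starting points of norm at most $k$. By (b), there is $\eps_k>0$ such that $z_{N_k}\notin C_k$ remains true for every objective satisfying \eqref{layer} with $F=F_k$ and $\eps=\eps_k$. We may take $(\eps_k)$ decreasing. Now choose $\rho_{k+1}$ so large that $\psi_{k+1}-\rho_{k+1}s\le F_k$ on the bounded set $O(\eps_k)$.

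The sets $O(\eps_k)$ increase, so $f=F_k$ on $O(\eps_k)$ for every $k$. Moreover, $f=f_0$ on $\{s=0\}\supseteq M$, and thus $f\in\Gamma(\HH)$. Hence $f$ satisfies \eqref{layer} at every stage, and $z_{N_k}\notin C_k$ as asserted.

It remains to check maximality. Let $x^*\in\partial f_0(x)$ and $\ell=f_0(x)+\langle x^*,\cdot-x\rangle$. For large $k$ we have $\ell\le\phi_k\le\psi_k$. So $\ell-\rho_ks\le f$, with equality at $x$, and therefore $x^*-\rho_ke\in\partial f(x)$. This shows that $\partial f_0=\partial f+N_M$.
\end{proof}

We arrive at the second criterion.

\begin{theorem}\label{th-ext} Consider Problem \ref{pr3} and Algorithm \ref{alg-pd}, with fixed parameters satisfying $(H^{opt})$. The following statements are equivalent:
\begin{itemize}
\item[(i)] for every admissible extension and every starting point, $(z_n)_{n\ge1}$ converges weakly to an optimal solution;
\item[(ii)] for every admissible extension, $(z_n)_{n\ge1}$ converges weakly for at least one starting point;
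\item[(iii)] a multiplier exists, or $S$ is a translate of a closed subspace $W$ for which \eqref{coer} holds.
\end{itemize}
If $\HH$ is finite-dimensional, (iii) says that a multiplier exists or $S$ is affine. If $\HH$ is finite-dimensional, $S$ is bounded and no multiplier exists, then there is an admissible extension for which, from every starting point, the set of cluster points of $(z_n)_{n\ge1}$ is the whole of $S$.
\end{theorem}

\begin{proof} Assume (iii). If a multiplier exists, (i) follows from Theorem \ref{th-kkt}. Otherwise, by Lemmas \ref{l-bdd} and \ref{l-avg}(ii), $(z_n)$ is bounded, and its weak sequential cluster points lie in $S$ and have the same projection onto $W$. There is only one such point, so (i) holds. Clearly (i) implies (ii).

Suppose that (iii) fails, so that \eqref{mult} fails too. Fix $\bar x\in S$. We disprove (ii) in three cases.

(a) The cone $T$ is not a subspace. Take $d\in T$ with $-d\notin T$. For $t>0$ we have $\bar x+td\in S$, and the distance from $0$ to $\bar x+td+T$ is at least $t\,d_T(-d)-\|\bar x\|$, which tends to $+\infty$ with $t$. By \eqref{dense}, every closed ball is avoidable. Lemma \ref{l-steer}, with $C_k=\{\|x\|\le k\}$, gives an admissible extension for which $(z_n)$ is unbounded from every starting point.

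(b) The cone $T$ is a subspace and $S\ne\bar x+T$. Take $x'\in S$ with $y:=P_{T^\perp}(x'-\bar x)\ne0$, and numbers $c_1,c_2$ with $\langle y,\bar x\rangle<c_1<c_2<\langle y,x'\rangle$. Put
$$C_k=\begin{cases}\{x:\|x\|\le k,\ \langle y,x\rangle\ge c_1\},&k\mbox{ odd},\\ \{x:\|x\|\le k,\ \langle y,x\rangle\le c_2\},&k\mbox{ even}.\end{cases}$$
These sets are avoidable by \eqref{dense}: choose $a$ near $\bar x$ for odd $k$ and near $x'$ for even $k$. For the extension of Lemma \ref{l-steer} and any starting point, either $(z_n)$ is unbounded or
$$\liminf_{n\to+\infty}\langle y,z_n\rangle\le c_1<c_2\le\limsup_{n\to+\infty}\langle y,z_n\rangle.$$

(c) We have $S=\bar x+W$ for a closed subspace $W=T$, and \eqref{coer} fails. As in (a), it suffices to show that every closed ball is avoidable. If one is not, then $P_{W^\perp}U_\psi$ is bounded for some $\psi\in\mathcal P$. The function $\psi$ is $W$-invariant, so $U_\psi\cap W^\perp$ is nonempty and bounded. By convexity, $\psi\ge\gamma\|\cdot\|-c$ on $V\cap W^\perp$ for some $\gamma>0$ and $c\in\R$. Let $\Lambda$ be a Lipschitz constant of $\psi$. For $x\in W^\perp$ we have $P_Vx\in V\cap W^\perp$, whence
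$$f_0(x)\ge\psi(P_Vx)-\Lambda d_V(x)\ge\gamma\|x\|-c-(\Lambda+\gamma)d_V(x).$$
This gives \eqref{coer}, a contradiction. The equivalence is proved.

Now let $\HH$ be finite-dimensional. The reformulation of (iii) follows from the last statement of Lemma \ref{l-bdd}. Suppose that $S$ is bounded and \eqref{mult} fails, so that $T=\{0\}$. Take a sequence $(y_k)$ in $S$ all of whose tails are dense in $S$. By \eqref{dense}, the compact sets
$$C_k=\{x:\|x\|\le k,\ \|x-y_k\|\ge1/k\}$$
are avoidable. For the extension of Lemma \ref{l-steer} and any starting point, $(z_n)$ is bounded, by Lemma \ref{l-bdd} with $W=\{0\}$. Hence $\|z_{N_k}-y_k\|<1/k$ for large $k$, and every point of $S$ is a cluster point. By Lemma \ref{l-avg}(ii) there are no others.
\end{proof}

\begin{remark} (a) Let $\vartheta\in\Gamma(\GG)$ be finite at $0$, with $\partial\vartheta(0)=\emptyset$. On $\HH=\R\times\GG\times\R$ take
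$$\Psi(u,y,s)=\tfrac12s^2,\qquad L(u,y,s)=y,\qquad f_0(u,y,s)=\delta_{[-1,1]}(u)+\vartheta(y)+\delta_{\{0\}}(s).$$
The parameters of Remark \ref{r-bc}(b) satisfy $(H^{opt})$. The set $S$ is a segment and there is no multiplier. So, for some admissible extension, the averages diverge from every starting point. Here $\vartheta$ is the value function of the perturbed constraint $Lx=y$. Thus no assumption on this value function that is weaker than subdifferentiability at $0$ guarantees convergence.

(b) The choice $\GG=\R$, with $\vartheta(y)=-\sqrt y$ on $[0,1]$ and $+\infty$ elsewhere, gives a counterexample in $\R^3$ to the first assertion of \cite[Theorem 19]{bc}. A qualification condition is discussed in \cite[Section 4]{bc}, but it is not among the hypotheses of that theorem. Theorems 10 and 15 of \cite{bc} assume that the relevant inclusion is solvable and are not affected.

(c) In infinite dimensions \eqref{coer} cannot be omitted from (iii). In the example of (b), let $u$ range over $\ell^2$ and replace $\delta_{[-1,1]}(u)$ by $\sum_{j\ge1}u_j^2/j$. The solution is then unique, but \eqref{coer} fails. For some admissible extension the averages are unbounded from every starting point.
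\end{remark}

\end{document}
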